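# Global Convergence Thresholds for Superlinear Single-Step Methods on Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Picard's method converges from every starting point for every contraction with constant $q<1$. We ask how much of this criterion a superlinear method can keep. For continuously differentiable contractions of Banach spaces, the exact threshold of Steffensen's method is $1/\sqrt3$, and no member of the two-parameter Steffensen-like family does better. More generally, $3^{-1/k}$ is the best threshold of a one-point method that solves affine equations in one step and evaluates only at bounded affine combinations of $k$ consecutive Picard iterates. In an infinite-dimensional Hilbert space, we then consider all deterministic, affine invariant methods that store finitely many points and reduce their errors superlinearly after each $k$ rounds of finitely many evaluations. Every such method diverges on a smooth contraction if $(1+q)/(1-q)\ge4k$. This is sharp up to the constant.

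**Keywords:** single-step methods; Banach space; contraction; global convergence; affine invariance

## 1. Introduction

Let $X$ be a real Banach space and $0<q<1$. By a *$q$-contraction* we mean a $C^1$ operator $G:X\to X$ with $\|G'(x)\|\le q$ for each $x$. The equation

$$F(x):=x-G(x)=0 \tag{1}$$

then has a unique solution $x^*$. The following single-step methods are used to approximate it.

Picard's:
$$x_{m+1}=G(x_m). \tag{2}$$

Newton's:
$$x_{m+1}=x_m-F'(x_m)^{-1}F(x_m). \tag{3}$$

Stirling's:
$$x_{m+1}=x_m-F'(G(x_m))^{-1}F(x_m). \tag{4}$$

Steffensen-like:
$$x_{m+1}=x_m-[x_m+\lambda_1F(x_m),\,x_m+\lambda_2F(x_m);F]^{-1}F(x_m). \tag{5}$$

Here $\lambda_1,\lambda_2\in\mathbb R$ and, throughout, $[u,v;F]=\int_0^1F'(v+\tau(u-v))\,d\tau$. The pairs $(\lambda_1,\lambda_2)=(0,0)$, $(-1,-1)$ and $(0,-1)$ give Newton's, Stirling's and Steffensen's method, respectively.

Argyros [1] placed these methods and the secant method in one scheme, $x_{m+2}=\varphi(x_{m+1},x_m,x_{m-1})$, and asked for a convergence criterion common to all of them. His criteria restrict the starting point. However, one member of the list, Picard's method, needs only $q<1$. Define the *threshold* of a method as the supremum of those $q$ for which it converges to $x^*$ from every starting point, for every $q$-contraction of every real Banach space. The following questions arise:

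- Q1 What is the best threshold in the family (5)?
- Q2 How much can be gained from more evaluations per step?
- Q3 Methods (2)–(5) do not use the norm: they commute with affine changes of variable. Can a method with this property be superlinear and still converge for every contraction?

Rall [2] proved the global convergence of Stirling's method for $q<1/3$, and the same argument applies to (3) and (5). Methods with uniformly bounded divided differences were studied by Balázs [3]. For Steffensen's method, the usual error identity gives $q<1/2$ (Remark 1). As for lower bounds, Jang and Ryu [4] showed that no deterministic method improves on Picard's worst-case factor $q^N$ after $N$ evaluations, even with higher derivatives. That bound limits the speed of convergence, but does not prevent convergence. McMullen's theorem on polynomial root-finding [5] is an obstruction in the spirit of Q3, for a different class of problems. We have not found Q1–Q3 treated in the literature.

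Set

$$\gamma_k(q)=\frac{2q^k}{1-q^k},\qquad \kappa(q)=\frac{1+q}{1-q}.$$

Write $G^k$ for the $k$-fold composition of $G$, and consider the method

$$x_{m+1}=x_m+\big(I-G'(x_m)^k\big)^{-1}\big(G^k(x_m)-x_m\big). \tag{6}$$

Our answers are as follows.

- The answer to Q1 is $1/\sqrt3$, and Steffensen's method attains it (Corollary 1).
- Method (6) has threshold $3^{-1/k}$. This is optimal among one-point methods that solve affine equations in one step and evaluate only at bounded affine combinations of $x,G(x),\dots,G^{k-1}(x)$ (Theorem 2).
- In an infinite-dimensional Hilbert space, the answer to Q3 is no for deterministic methods that store finitely many points and reduce their errors superlinearly after each $k$ rounds of finitely many evaluations. Convergence for all $q$-contractions requires $k>\kappa(q)/4$, and $k\ge\kappa(q)/2$ for stationary one-point methods (Theorem 3). On the other hand, $k\ge0.55\,\kappa(q)$ suffices.
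- In the same class, the least error factor for $k$ rounds that is valid in all equivalent norms is exactly $\gamma_k(q)$ (Theorem 4).

The lower bounds of Section 3 use a resisting oracle, as in Nemirovsky and Yudin [6], and polynomial inequalities of a classical type [7–9]. The new step is Lemma 2, which converts superlinear convergence into an algebraic constraint that also holds far from the solution.

Section 2 contains the criterion and its sharpness. Section 3 treats general affine invariant methods. Examples are given in Section 4 and conclusions in Section 5.

## 2. Global Criterion and Convergence Analysis

We begin with one elementary estimate that covers all of (2)–(6). For $k=1$ it is Rall's argument [2].

**Theorem 1.** *Let $G$ be a $q$-contraction and $k\ge1$. Suppose that, for each $m$,*

$$(I-M_m)(x_{m+1}-x_m)=G^k(x_m)-x_m,\qquad \|M_m\|\le q^k, \tag{7}$$

*with linear operators $M_m$. Then*

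$$\|x_{m+1}-x^*\|\le\gamma_k(q)\|x_m-x^*\|. \tag{8}$$

*In particular, $x_m\to x^*$ for every $x_0$ if $q^k<1/3$. Moreover, if $G'$ is Lipschitz with constant $\ell$, then method (6) satisfies*

$$\|x_{m+1}-x^*\|\le\frac{2k\ell q^{k-1}}{1-q^k}\|x_m-x^*\|^2. \tag{9}$$

**Proof.** By (7),

$$(I-M_m)(x_{m+1}-x^*)=\big(G^k(x_m)-x^*\big)-M_m(x_m-x^*).$$

Both terms on the right have norm at most $q^k\|x_m-x^*\|$, and $\|(I-M_m)^{-1}\|\le(1-q^k)^{-1}$. This gives (8).

Next, $G^k(x_m)-x^*=A_{k-1}\cdots A_0(x_m-x^*)$, where $A_j=[G^j(x_m),x^*;G]$. We have $\|A_j\|\le q$ and $\|A_j-G'(x_m)\|\le2\ell\|x_m-x^*\|$. Replacing the factors $A_j$ by $G'(x_m)$ one at a time gives (9). $\square$

We now specialize $k$ and $M_m$.

**Case 1: Picard's method.** Take $k=1$ and $M_m=0$. The proof then gives the better factor $q$.

**Case 2: The family (5) and the secant method.** Take $k=1$, and let $M_m$ be the divided difference of $G$ used by the method. The criterion is $q<1/3$.

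**Case 3: Steffensen's method.** Put $A=[x_m,G(x_m);G]$ and $r=G(x_m)-x_m$. Then $(I-A)(x_{m+1}-x_m)=r$ and $Ar=G^2(x_m)-G(x_m)$. Applying $I+A$, we obtain

$$(I-A^2)(x_{m+1}-x_m)=G^2(x_m)-x_m.$$

So (7) holds with $k=2$, and the criterion is $q<1/\sqrt3$.

**Remark 1.** In Case 3, the usual identity is $(I-A)(x_{m+1}-x^*)=G(y)-x^*-A(y-x^*)$, with $y=G(x_m)$. It gives the factor $2q^2/(1-q)$, and hence only $q<1/2$.

Next, we show that these constants are sharp. Let $x_{m+1}=\varphi(G,x_m)$ be a method defined for the contractions of Euclidean $\mathbb R^k$. Consider the following conditions (A).

**(A1)** There is $\Lambda\ge0$ such that $\varphi(G,x)=\varphi(\tilde G,x)$ whenever $G$ and $\tilde G$ agree on a neighborhood of

$$L(G,x)=\Big\{x+\sum_{j=1}^{k-1}t_j\big(G^j(x)-x\big):\ |t_j|\le\Lambda\Big\}.$$

**(A2)** For each linear $A$ with $\|A\|<1$, the affine maps $A_c(y)=c+A(y-c)$ satisfy $\|\varphi(A_c,x)-c\|=o(\|x-c\|)$ as $x-c\to0$, uniformly in $c$.

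Such a method may use the norm, and any number of derivatives and divided differences on $L(G,x)$. Condition (A2) holds, in particular, if affine equations are solved in one step.

**Theorem 2.** *Suppose that conditions (A) hold and $3^{-1/k}<q<1$. Then there are a $C^\infty$ $q$-contraction of Euclidean $\mathbb R^k$ and a ball of starting points from which the method does not converge.*

**Proof.** Put $a=3^{-1/k}$ and $b=a^{k-1}$. Since $q/a>1$, for small $\delta>0$ there is a smooth even function with values in $[-q/a,1]$ that equals $1$ on $(b-\delta,\infty)$ and has integral $-b$ over $[0,b]$. Let $h$ be its odd primitive. Then $h(t)=t-2b$ for $t>b-\delta$. Define

$$G(y)=a\big(h(y_k),y_1,\dots,y_{k-1}\big),\qquad Ay=a(y_k,y_1,\dots,y_{k-1}),\qquad w=(1,a,\dots,a^{k-1}).$$

The map $G$ is an odd $q$-contraction. Since $Aw-w=(-2/3,0,\dots,0)$ and $2ab=2/3$, we have

$$G=A_{-w}\ \text{ on }\{y_k>b-\delta\},\qquad G=A_w\ \text{ on }\{y_k<-b+\delta\}.$$

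For $0\le j\le k-1$, the last coordinate of $G^j(y)$ is $a^jy_{k-j}$, which equals $b$ at $y=w$. Hence there is $\rho\in(0,\|w\|)$ such that $L(G,x)$ lies in the first half-space for each $x$ in the open ball $U(w,\rho)$. By oddness, it lies in the second half-space for $x\in U(-w,\rho)$.

Now consider the $q$-contraction $G_t(y)=tG(y/t)$, $t>0$. By (A1),

$$\varphi(G_t,x)=\varphi(A_{\mp tw},x)\qquad\text{for }x\in U(\pm tw,t\rho).$$

By (A2), this point belongs to $U(\mp tw,t\rho)$ if $t$ is small enough. So the iterates alternate between two balls with disjoint closures. $\square$

**Corollary 1.** *Steffensen's method has threshold $1/\sqrt3$. Every method (5) has threshold in $[1/3,1/\sqrt3]$. Method (6) has threshold $3^{-1/k}$.*

**Proof.** These methods solve affine equations in one step. The family (5) satisfies (A1) with $k=2$ and $\Lambda=\max\{|\lambda_1|,|\lambda_2|\}$, and method (6) satisfies it with $\Lambda=1$. Apply Theorems 1 and 2. $\square$

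## 3. Convergence Analysis of Affine Invariant Methods

Condition (A1) excludes methods that evaluate at a trial Newton point, as well as methods with memory. We now allow both. In this section, $X$ is an infinite-dimensional real Hilbert space.

A *sweep with $k$ rounds* transforms an input $\mathbf x=(x^1,\dots,x^s)\in X^s$ into an output $\mathbf x^+\in X^s$, as follows. In each round, a rule selects a finite nonempty list of *nodes*, and the germs of $G$ at these nodes are supplied. In particular, derivatives of all orders are available. After round $k$, a last rule selects $\mathbf x^+$.

Each rule is an arbitrary function of $\mathbf x$ and of the germs received so far in the sweep, and need not be continuous. Rules are defined on all such data. Where a formula breaks down, it may, for instance, return $x^1$.

A *method* is a sequence of sweeps, numbered $m=0,1,\dots$, with fixed $k$ and $s$. Sweep $m$ transforms $\mathbf x_m$ into $\mathbf x_{m+1}$. The method is *stationary* if all sweeps have the same rules. Put $\|\mathbf x-x^*\|=\max_\sigma\|x^\sigma-x^*\|$. We suppose that every sweep satisfies the following conditions (B).

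**(B1)** Let $T$ be a continuous affine bijection of $X$. If $\mathbf x$ is replaced by $T\mathbf x$ and each germ $g$ by $TgT^{-1}$, then the list selected by any rule is replaced by its image under $T$.

**(B2)** For each $C^\infty$ contraction with bounded derivatives of every positive order, $\|\mathbf x^+-x^*\|=o(\|\mathbf x-x^*\|)$ as $\|\mathbf x-x^*\|\to0$.

Condition (B1) is affine similarity in Deuflhard's terminology [10]. Newton's and Chebyshev's methods satisfy (B) with one round, Stirling's with two, and method (6) with $k$. For an invariant scheme $x_{m+2}=\varphi(x_{m+1},x_m,x_{m-1})$ whose error is of smaller order than the largest error of its three arguments, three steps form a sweep with $s=3$.

It is convenient to run the method first without an operator. Fix $a\in(0,1)$. Let $g(y,c)$ denote the germ at $y$ of the map $v\mapsto av+(1-a)c$. Then

$$Tg(y,c)T^{-1}=g(Ty,Tc). \tag{10}$$

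Choose linearly independent vectors $\xi^1,\dots,\xi^s,c_1,c_2,\dots$ in $X$, and start from $(\xi^1,\dots,\xi^s)$. Number the distinct nodes $u_1,u_2,\dots$ in order of first appearance. Whenever $u_n$ is selected, supply the germ $g(u_n,c_n)$. We call this the *free run*, and say that $c_n$ is *attached* to $u_n$. Set

$$W_n=\operatorname{span}\{\xi^1,\dots,\xi^s,c_1,\dots,c_n\}.$$

**Lemma 1.** *Consider a sweep of the free run, with input $\mathbf x$ and output $\mathbf x^+$.*

*(a) Each selected point lies in the affine hull of the input and the vectors attached to the nodes of the preceding rounds of this sweep. Consequently, $u_n$ is an affine combination of $\xi^1,\dots,\xi^s,c_1,\dots,c_{n-1}$, and $u_n\ne0$.*

*(b) Let $T$ be an injective linear map into $X$, defined on a finite-dimensional subspace containing the input and the attached vectors of the sweep. Suppose that $G$ has germ $g(Tu_n,Tc_n)$ at $Tu_n$ for each node $u_n$ of the sweep. Then the sweep, applied to $G$ with input $T\mathbf x$, has output $T\mathbf x^+$.*

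**Proof.** (a) By induction, the preceding nodes lie in the stated affine hull. By (10), the orthogonal reflection in this hull fixes all the data of the rule. By (B1), it fixes the selected points, so they lie in the hull.

(b) Extend $T$ to a continuous linear bijection of $X$, and apply (B1) and (10) round by round. $\square$

The next lemma removes the input from the affine hull that contains the output. By a *bump at $y_0$* we mean a smooth function of $\|y-y_0\|^2$ that equals $1$ near $y_0$ and vanishes outside a closed ball about $y_0$. Its derivatives of each order are bounded.

**Lemma 2.** *In the free run, every output point of a sweep is an affine combination of the vectors attached to the nodes of that sweep.*

**Proof.** Let $J$ be the set of indices of the nodes of the sweep. Let $N$ be the number of distinct nodes that have appeared by its end. Define the linear map $\Pi$ on $W_N$ by $\Pi c_n=0$ for $n\in J$, and $\Pi v=v$ for the other basis vectors $v$. An output point $w$ is an affine combination of the basis vectors, so it suffices to prove $\Pi w=0$.

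Fix $t\in(0,1]$. With a smooth map $E:X\to X$, associate the linear map $T:W_N\to X$ given by

$$Tc_n=E(Tu_n)\quad(n\in J),\qquad Tv=tv\quad\text{for the other basis vectors}.$$

This recursion is well defined because $u_n\in W_{n-1}$. Call $E$ *admissible* if it vanishes near $0$ and is constant near each $Tu_n$, $n\in J$. The map $E=0$ is admissible and gives $T=t\Pi$.

Starting from $E=0$, we modify $E$ once for each $n\in J$, in increasing order. Before the step for $n$, the following will hold:

- $E$ is admissible and takes values in $W_{n-1}$;
- $T$ maps $W_{n-1}$ to itself and is triangular there, with nonzero diagonal.

Thus $Tu_n$ differs from $0$ and from all $Tu_i$ with $i<n$. Choose a bump $\chi$ at $Tu_n$ whose ball contains no other point of the finite set $\{0\}\cup\{Tu_i:i\in J\}$. Replace $E$ by $E+\varepsilon\chi c_n$, where $\varepsilon>0$.

This leaves $T$ unchanged on $W_{n-1}$ and adds $\varepsilon c_n$ to $Tc_n$. The new $T$ depends continuously on $\varepsilon$. For small $\varepsilon$, each $Tu_i$, $i\in J$, therefore stays in an open set on which both $\chi$ and the old $E$ are constant. So the two properties hold for the next step.

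At the end, $E$ is admissible and $T$ is injective. The numbers $\varepsilon$ can be taken as small as we wish. Hence we can keep $\|T-t\Pi\|\le t^2$ at every step, and make $E$ and any finite number of its derivatives uniformly small. The support of $E$ and the points $Tu_n$, $n\in J$, then lie in a shell

$$r(t)<\|y\|<Ct,$$

where $r(t)>0$ and $C$ does not depend on $t$.

Carry out this construction successively for numbers $t_l\to0$, $l=1,2,\dots$, with $Ct_{l+1}<r(t_l)$. Arrange that $E_l$ and its derivatives up to order $l$ are bounded by $2^{-l-1}$. Then

$$G=aI+(1-a)\sum_{l\ge1}E_l$$

is a $C^\infty$ contraction with bounded derivatives of every positive order, and $G(0)=0$. The shells are disjoint, so $G$ has germ $g(T_lu_n,T_lc_n)$ at $T_lu_n$ for each $n\in J$.

By Lemma 1(b), the input $T_l\mathbf x=O(t_l)$ produces the output $T_l\mathbf x^+$. Condition (B2) gives $T_lw=o(t_l)$. Hence $\Pi w=\lim_l T_lw/t_l=0$. $\square$

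Define a linear map $w\mapsto p_w$ into the real polynomials, recursively, by

$$p_{\xi^\sigma}=1,\qquad p_{c_n}(z)=\frac{z-a}{1-a}\,p_{u_n}(z). \tag{11}$$

If $w$ is an input point or a node of sweep $m$, then

$$p_w(1)=1,\qquad (z-a)^m\mid p_w,\qquad \deg p_w\le\begin{cases}km&\text{for an input point},\\ km+j-1&\text{for a node of round }j.\end{cases} \tag{12}$$

Indeed, Lemma 1(a) and (11) carry (12) from the input to the nodes. The polynomials of the attached vectors then have degree at most $k(m+1)$ and are divisible by $(z-a)^{m+1}$. Lemma 2 passes these properties to the next input.

Next, we reproduce the free run with an actual contraction.

**Lemma 3.** *Let $X=H\oplus H'$ be an orthogonal decomposition with $\dim H'=\infty$, and let $\|\cdot\|_*$ be an equivalent norm on $X$. Let $B$ be linear, with $\|B\|_*\le a$, $BH\subset H$ and $B=aI$ on $H'$. Let $b_0\in H$, and let $f^1,\dots,f^s\in H'$ be orthonormal.*

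*Consider either the first sweep or all sweeps of the free run. In the second case, suppose that for each $R$ only finitely many $n$ satisfy $\|p_{u_n}(B)b_0\|\le R$.*

*Then, for each $q\in(a,1)$, there is a $C^\infty$ $q$-contraction $G$ of $(X,\|\cdot\|_*)$, with $G(0)=0$, that has the following property. In the run started from $(b_0+f^1,\dots,b_0+f^s)$, the point corresponding to a point $w$ of the sweeps considered has $H$-component $p_w(B)b_0$.*

**Proof.** Extend $f^1,\dots,f^s$ to an orthonormal sequence in $H'$ by vectors $v_1,v_2,\dots$. Set $T\xi^\sigma=b_0+f^\sigma$ and $E_0=(B-aI)/(1-a)$.

Suppose that $T$ has been defined, and is injective, on $W_{n-1}$. Choose a bump $\chi_n$ at $y_n=Tu_n$ whose ball has radius at most $1$ and misses $0,y_1,\dots,y_{n-1}$. For $\varepsilon_n>0$, put

$$E_n=E_{n-1}+\varepsilon_n\chi_nv_n,\qquad Tc_n=E_n(y_n).$$

The vector $Tc_n$ has a nonzero $v_n$-component, whereas $T(W_{n-1})\perp v_n$. So $T$ is injective on $W_n$. By (11) and induction, the $H$-component of $Tw$ is $p_w(B)b_0$.

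It follows that every bounded set contains only finitely many $y_n$. Therefore $E=\lim E_n$ is smooth, and $E(y_n)=Tc_n$. Fix $q_0\in(a,q)$. If each $\varepsilon_n$ is chosen small enough, then

$$G_0=aI+(1-a)E=B+(1-a)\sum_n\varepsilon_n\chi_nv_n$$

satisfies $\|G_0'\|_*\le q_0$. Also, $G_0(0)=0$.

It remains to correct the germs. Choose disjoint balls $U(y_n,r_n)$ that miss $0$, with $r_n\le1$. Given $\delta>0$, choose smooth functions $\theta_n:[0,\infty)\to[0,1]$ that equal $1$ near $0$, vanish on $[r_n/2,\infty)$, and satisfy $|t\theta_n'(t)|\le\delta$. A slowly varying function of $\log t$ will do. Put $L_n(y)=ay+(1-a)Tc_n$ and

$$G(y)=G_0(y)+\sum_n\theta_n(\|y-y_n\|)\big(L_n(y)-G_0(y)\big).$$

Since $L_n(y_n)=G_0(y_n)$, we have $\|L_n(y)-G_0(y)\|_*\le2\|y-y_n\|_*$. Thus $G'(y)$ is a convex combination of $G_0'(y)$ and $aI$, plus an operator of norm at most $C\delta$. Here $C$ depends only on the two norms.

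For small $\delta$, the map $G$ is a $q$-contraction with germ $g(Tu_n,Tc_n)$ at each $Tu_n$. Lemma 1(b) completes the proof. $\square$

We also need three inequalities for polynomials with a prescribed zero. They use classical techniques [7–9], and we include the proofs for completeness.

**Lemma 4.** *Let $p(z)=\sum_j\alpha_jz^j$ satisfy $p(1)=1$. Put $\kappa=\kappa(a)$ and $M(p)=\max_{|z|=a}|p(z)|$.*

*(a) If $\kappa>k$, $\deg p\le k(m+1)$ and $(z-a)^m\mid p$, then*
$$M(p)\ge\frac k\kappa\Big(\frac{\kappa-k}{ek}\Big)^{m+1}.$$

*(b) If $\kappa>2k$, $\deg p\le k$ and $p(a)=0$, then $M(p)>1$.*

*(c) If $\deg p\le k$ and $p(a)=0$, then $\sum_j|\alpha_j|a^j\ge\gamma_k(a)$.*

**Proof.** (a) Put $n=k(m+1)$. The maximum principle gives $|p(z)|\le M(p)\max\{1,|z|/a\}^n$. Hence the polynomial

$$Q(t)=(1-t)^n\,p\Big(a\,\frac{1+t}{1-t}\Big)$$

satisfies $|Q(t)|\le M(p)(1+|t|)^n$. It is divisible by $t^m$, and $Q(1/\kappa)=(1-1/\kappa)^n$. The maximum principle for $Q(t)/t^m$ on $|t|\le1/k$ yields

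$$\kappa^m(1-1/\kappa)^n\le M(p)\,k^me^{m+1}.$$

Now use $(1-1/\kappa)^k\ge1-k/\kappa$.

(b) Put $R=1/a$ and $\omega_l=e^{i\pi l/k}$ for $0\le l<2k$. Summing two geometric series gives

$$\frac1{2k}\sum_{j=-k+1}^{k}R^{|j|}\omega_l^{-j}=(-1)^l\mu_l,\qquad \mu_l=\frac{(R^k-(-1)^l)(R^2-1)}{2k\,|R-\omega_l|^2}>0.$$

By discrete Fourier inversion, $R^j=\sum_l(-1)^l\mu_l\omega_l^j$ for $0\le j\le k$. Therefore $\sum_l\mu_l=R^k$ and

$$1=p(1)=\sum_l(-1)^l\mu_l\,p(a\omega_l).$$

The term $l=0$ vanishes, and $\mu_0=(R^k-1)\kappa/(2k)>R^k-1$. So $1\le(R^k-\mu_0)M(p)<M(p)$.

(c) Since $\sum_j\alpha_ja^j=0$,

$$1=\sum_{j=0}^k\alpha_ja^j\Big(a^{-j}-\frac{1+a^{-k}}2\Big)\le\frac{a^{-k}-1}2\sum_{j=0}^k|\alpha_j|a^j.\qquad\square$$

We can now answer Q3.

**Theorem 3.** *Let $X$ be an infinite-dimensional real Hilbert space. Suppose that a method with $k$ rounds per sweep satisfies conditions (B), and that one of the following holds:*

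*(i) $\kappa(q)\ge4k$;*

*(ii) $\kappa(q)>2k$, $s=1$, and the method is stationary.*

*Then there are a $C^\infty$ $q$-contraction of $X$ and starting points for which $\|x_m^\sigma-x^*\|\to\infty$ for each $\sigma=1,\dots,s$.*

**Proof.** Let $H$ have an orthonormal basis $b_0,b_1,\dots$ and an infinite-dimensional orthogonal complement $H'$. For $a<q$ to be chosen, put $Bb_j=ab_{j+1}$, and $B=aI$ on $H'$. Then $\|B\|=a$. By the Cauchy–Schwarz inequality,

$$\|p(B)b_0\|\ge M(p)/\sqrt{1+\deg p}.$$

In view of (12) and Lemma 3, it suffices to find $c>0$ and $\theta>1$ such that

$$M(p_w)\ge c\,\theta^m\quad\text{for all input points and nodes }w\text{ of sweep }m. \tag{13}$$

In case (i), choose $a<q$ with $\kappa(a)>(1+e)k$. Then (13) follows from (12) and Lemma 4(a).

In case (ii), choose $a<q$ with $\kappa(a)>2k$. Let $x_m$ denote the input of sweep $m$ in the free run. By Lemma 1(a), the only node of its first round is $x_m$, say $x_m=u_\nu\in W_{\nu-1}$.

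Every node of this sweep has index at least $\nu$. Indeed, by induction on the rounds, it is an affine combination of $x_m$ and vectors $c_i$ with $i\ge\nu$. So it either equals $x_m$ or lies outside $W_{\nu-1}$. Consequently, $x_m$ and the vectors attached to the distinct nodes of the sweep are linearly independent.

Define a linear map $S$ round by round. It sends $x_0$ to $x_m$, and $c_i$ to the vector attached to the $i$th distinct node of sweep $m$. At each stage $S$ is injective and carries the data of sweep $0$ to those of sweep $m$. By stationarity and (B1), it carries the next list of nodes to the next list of nodes, with the same repetitions. Finally, $Sx_1=x_{m+1}$.

By (11) and induction, $p_{Sw}=p_{x_m}p_w$. With $p=p_{x_1}$, we get $p_{x_m}=p^m$. The nodes of sweep $m$ have the polynomials $p^mp_{u_i}$, where $u_i$ runs through the finitely many nodes of sweep $0$.

By (12) and Lemma 4(b), $|p|>1$ on an arc of the circle $|z|=a$. Choose a point of this arc at which none of these $p_{u_i}$ vanishes. Evaluation at that point gives (13). $\square$

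The same construction shows that estimate (8) is exactly optimal.

**Theorem 4.** *For each $k$, an infinite-dimensional real Hilbert space $X$ has an equivalent norm $\|\cdot\|_*$ with the following property. Let a sweep with $k$ rounds satisfy conditions (B), and let $0<q<1$ and $\lambda<\gamma_k(q)$. Then there are a $C^\infty$ $q$-contraction of $(X,\|\cdot\|_*)$ and an input $\mathbf x$ such that*

$$\|\mathbf x^+-x^*\|_*>\lambda\|\mathbf x-x^*\|_*.$$

**Proof.** Let $H$ have an orthonormal basis $b_0,\dots,b_k$, and let $H'=H^\perp$. For $y'\in H'$, define

$$\Big\|\sum_jt_jb_j+y'\Big\|_*=\max\Big\{\sum_j|t_j|,\ \|y'\|\Big\}.$$

Choose $a<q$ with $\gamma_k(a)>\lambda$. Put $Bb_j=ab_{j+1}$ for $j<k$, $Bb_k=0$, and $B=aI$ on $H'$. Then $\|B\|_*\le a$.

Apply Lemma 3 to one sweep. We have $x^*=0$, and the input points have norm $1$. By (12) with $m=1$ and Lemma 4(c), each output point has norm at least $\gamma_k(a)$. $\square$

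**Remark 2.** (a) Since $\ln(1/q)>2/\kappa(q)$, we have $q^k<1/3$ whenever $k\ge\frac{\ln3}{2}\kappa(q)$, and $\frac{\ln 3}{2}<0.55$. By Theorem 1, method (6) then converges globally. So both parts of Theorem 3 are sharp up to constant factors. For $k=1$, part (ii) gives exactly Rall's constant $1/3$.

(b) Condition (B1) cannot be dropped, as the familiar residual safeguard shows. Choose whichever of $G(x)$ and the Newton point has the smaller value of $\|F\|$. This takes two rounds and gives $\|F(x^+)\|\le q\|F(x)\|$. Since

$$(1-q)\|y-x^*\|\le\|F(y)\|\le(1+q)\|y-x^*\|,$$

the method converges globally, and its error after a step is at most $\kappa(q)$ times that of the Newton point. However, it uses the norm in which $G$ contracts.

## 4. Numerical Experiments

The following examples can be verified by hand.

**Example 1.** On Euclidean $\mathbb R^2$, let

$$G(y)=\tfrac1{\sqrt2}(-\sin y_2,\ y_1),\qquad x_0=(\sqrt2\,\pi,\ \pi).$$

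Then $q=1/\sqrt2$, $x^*=0$ and $F(x_0)=(\sqrt2\,\pi,0)$. Both arguments of the divided difference in (5) lie on the line $y_2=\pi$. On this line, $G'(y)v=(v_2,v_1)/\sqrt2$, so $F'(y)(2x_0)=F(x_0)$. Thus $x_1=-x_0$ and, by oddness, $x_2=x_0$.

Hence every method (5) cycles on this equation, whatever $\lambda_1$ and $\lambda_2$ are. Method (6) with $k=4$ converges from every point, since $\gamma_4(q)=2/3$.

**Example 2.** On $C[0,1]$ with the maximum norm, consider the Hammerstein operator

$$G(x)(s)=w(s)+\zeta\int_0^1K(s,t)\sin x(t)\,dt,\qquad K(s,t)=\min\{s,t\}-st,$$

where $w\in C[0,1]$ and $\zeta\in\mathbb R$. We can take $q=|\zeta|/8$. For the global convergence of Steffensen's method, Rall's argument requires $|\zeta|<8/3$, and Remark 1 requires $|\zeta|<4$. Theorem 1 requires only $|\zeta|<8/\sqrt3\approx4.62$.

**Example 3.** Table 1 compares the lower bounds of Theorem 3 with the least $k$ such that $q^k<1/3$. For $q=0.5$ and $q=0.8$, it determines exactly the least number of rounds of a stationary one-point method.

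**Table 1.** Rounds per sweep for global convergence under conditions (B).

| $q$ | Necessary for every method | Necessary if stationary and $s=1$ | Sufficient for method (6) |
|---|---|---|---|
| 0.5 | 1 | 2 | 2 |
| 0.8 | 3 | 5 | 5 |
| 0.9 | 5 | 10 | 11 |
| 0.99 | 50 | 100 | 110 |

## 5. Conclusions

The single criterion $q^k<1/3$ gives the global convergence of Newton's and Stirling's methods ($k=1$), of Steffensen's method ($k=2$), and of method (6). Its constant is optimal under conditions (A). Under conditions (B), in an infinite-dimensional Hilbert space, no method shares Picard's criterion $q<1$. The number of rounds per sweep must grow like $1/(1-q)$, and method (6) has the least error factor valid in all equivalent norms.

Two limitations remain. For stationary one-point methods under (B) with $k\ge2$, we have only located the best threshold between $3^{-1/k}$ and $(2k-1)/(2k+1)$. Also, Section 3 allows only finitely many nodes, so it covers quadrature approximations of divided differences but not the exact integrals. The family (5) is covered by Theorem 2 instead, whereas the secant method with exact integrals is outside both lower bounds.
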